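# How many symbols does a control interface need? Polynomial alphabets and the role of hysteresis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control interface makes a continuous-time system follow its lattice abstraction by reading the current lattice point. We ask how many different symbols it has to read. Each lattice point receives a fixed label, and a memoryless, time-invariant, locally Lipschitz interface sees only this label, the abstract input and the concrete state. We consider globally Lipschitz, quadratically incrementally stabilizable systems with $m$ inputs, a constant input matrix and bounded abstract speed. Firstly, we show that $O(m^{7/2}\ln 2m)$ labels suffice at every precision, provided that the disturbance is small and the input margin is large. Then, we show that the $m$-dimensional integrator needs at least $m+2$ labels. It needs exponentially many if the interface is hysteresis-free, that is, if the closed loop forgets its past. Over the class considered, the worst-case label length is therefore $\Theta(\log m)$ bits in general and $\Theta(m)$ bits without hysteresis. An example with three labels is included.

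## 1 Introduction

Symbolic control designs a controller on a discrete model and then transfers it to the physical system (Tabuada, 2009). Yu and Dimarogonas (2021) carry out this transfer without sampling time. Their abstract state is a nominal trajectory rounded to a lattice, and a control interface in the sense of Girard and Pappas (2009) keeps the disturbed concrete state close to it at every instant.

Their interface reads the whole lattice point. On a bounded $n$-dimensional workspace it thus distinguishes a number of symbols of order $\varepsilon^{-n}$, where $\varepsilon$ is the precision. However, it also reads the concrete state, which starts within one cell of the abstract state. Much of the information in the symbol is therefore redundant, and it is natural to ask how much is needed.

Several neighbouring questions have been studied. Data-rate theorems (Tatikonda and Mitter, 2004; Kostina et al., 2018) and level-crossing schemes (Kofman and Braslavsky, 2006) obtain small alphabets from encoders that have a state or a clock. Here the encoder is a fixed labelling of space, and the interface has no internal state. Calbert et al. (2024) characterize memoryless refinement of abstract controllers, and Delimpaltadakis and Gleizer (2025) bound the number of abstract states needed for a given accuracy. Localization from a sequence of colours is studied for graphs by Jungers and Blondel (2011), and for edge-coloured lattices by Han, Suri and Yan (2015). Their observer remembers the sequence and is not disturbed. The standard way to exploit side information at a decoder is to transmit a residue class (Zamir, Shamai and Erez, 2002). In our setting this gives $3^m$ labels, where $m$ is the number of inputs.

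This paper shows that exponential growth in $m$ can be avoided, but in general only by an interface with hysteresis. The main contributions are the following.

i) Under Assumptions 2.1 and 2.2 below, we construct a memoryless interface with $O(m^{7/2}\ln 2m)$ labels. This number depends neither on the precision nor on the state dimension. The tolerated disturbance is proportional to the precision. The required input margin is large, but independent of the precision.

ii) For the $m$-dimensional integrator, every memoryless, time-invariant, locally Lipschitz interface needs at least $m+2$ labels. Hence the number of bits in i) is optimal in the worst case, up to a constant factor.

iii) For the same system, such an interface needs at least $\exp(m/16-9)$ labels if it is hysteresis-free, as the interface of Yu and Dimarogonas is. Under Assumption 2.1, a hysteresis-free interface with $3^m$ labels always exists.

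Section 2 fixes the setting. Section 3 defines labelled interfaces and constructs them. Section 4 proves the lower bounds. Section 5 gives an example, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, the maximum norm of a vector is $|\cdot|_\infty$, and $\mathbb B(y,r)$ is the closed ball with centre $y$ and radius $r$. As in Yu and Dimarogonas (2021),
$$[\mathbb R^n]_\eta=(2\eta/\sqrt n)\,\mathbb Z^n,$$
and $Q_\eta$ rounds to a nearest lattice point, with a fixed rule for ties. Thus $\|x-Q_\eta(x)\|\le\eta$.

The *cell* of a lattice point is the closed cube of points nearest to it. Two lattice points are *adjacent* if their cells meet. In particular, each point is adjacent to itself. A *walk* is a finite sequence of lattice points in which consecutive points are adjacent.

### 2.2 System properties

The concrete system and its abstraction are
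$$\Sigma:\ \dot x_1=f(t,x_1)+Bu+w,\qquad \Sigma':\ \dot{\hat x}_2=f(t,\hat x_2)+Bv,\quad x_2=Q_\eta(\hat x_2).\tag{1}$$
Here $x_1\in\mathbb R^n$, the matrix $B\in\mathbb R^{n\times m}$ has rank $m$, and $f$ is piecewise continuous in $t$. The signals $v$ and $w$ are measurable, with $v(t)\in U'$ and $\|w(t)\|\le\bar w$. The set $U'$ is bounded. We consider abstract trajectories $\hat x_2$ that stay in a workspace $X\subseteq\mathbb R^n$, and initial states with
$$\hat x_2(0)=x_2(0),\qquad \|x_1(0)-x_2(0)\|\le\eta.\tag{2}$$

**Assumption 2.1.** The map $f$ is globally Lipschitz in $x$, uniformly in $t$. There exist $P\succ0$, $L$ and $\alpha>0$ such that, for all $t,x,y$,
$$(x-y)^TP\big(f(t,x)-f(t,y)+BL(x-y)\big)\le-\alpha(x-y)^TP(x-y).\tag{3}$$

**Assumption 2.2.** The map $f$ is bounded on $\mathbb R_{\ge0}\times X$.

For incrementally quadratic systems, (3) follows from Assumption 4.1 of Yu and Dimarogonas (2021).

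Define
$$S=(B^TPB)^{-1}B^TP,\qquad e=x_1-\hat x_2,\qquad z=Se.$$
Then $SB=I_m$. The following lemma reduces the problem to keeping the $m$-dimensional vector $z$ small.

**Lemma 2.1.** Under Assumption 2.1 there is a constant $C$ such that, whenever $u=v+k$ with $k$ measurable and locally bounded,
$$\|e(t)\|+\|\dot z(t)-k(t)\|\le C\Big(\eta+\bar w+\max_{[0,t]}\|z\|\Big)\quad\text{for almost all }t.\tag{4}$$

**Proof:** Let $e_\perp=e-Bz$, so that $B^TPe_\perp=0$. Apply (3) to the points $\hat x_2+e_\perp$ and $\hat x_2$, and use the Lipschitz bound between $x_1$ and $\hat x_2+e_\perp$. For some constant $C'$, this gives
$$\tfrac12\tfrac{d}{dt}e_\perp^TPe_\perp=e_\perp^TP\big(f(t,x_1)-f(t,\hat x_2)+w\big)\le-\alpha e_\perp^TPe_\perp+C'\|e_\perp\|(\|z\|+\bar w).$$
Together with (2), this bounds $e_\perp$, and hence $e$, as required. Finally, $\dot z-k=S(f(t,x_1)-f(t,\hat x_2)+w)$. $\square$

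## 3 Main results

### 3.1 Labelled control interfaces

**Definition 3.1.** An *interface with $N$ labels* consists of a map $\ell$ from $[\mathbb R^n]_\eta$ to a set of $N$ elements and a feedback
$$u=u_v\big(v,x_1,\ell(x_2)\big)\tag{5}$$
that is locally Lipschitz in $(v,x_1)$. An *execution* is a solution of (1), (2) and (5) with $\hat x_2$ in $X$. The interface has *precision $\varepsilon$ at disturbance level $\bar w>0$* if every execution satisfies $\|x_1(t)-x_2(t)\|\le\varepsilon$ at all times.

**Definition 3.2.** An interface is *hysteresis-free* if the following holds. Suppose that, from some time on, two executions have the same $\hat x_2$ and $v$ and have zero disturbance. Then the distance between their concrete states tends to zero.

**Remark 3.1.** The interface $u=v+L(x_1-x_2)$ of Yu and Dimarogonas (2021) gives each lattice point its own label. By (3), it is hysteresis-free. As in that paper, we handle an input constraint $u\in U$ by bounding $\|u-v\|$. An interface is admissible whenever $U$ contains the corresponding neighbourhood of $U'$.

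We begin with the residue-class construction, which serves as a baseline.

**Theorem 3.1.** Suppose that Assumption 2.1 holds. For every $\varepsilon>0$ there is a hysteresis-free interface with $3^m$ labels and precision $\varepsilon$. The parameters $\eta$ and $\bar w$, and a bound on $\|u-v\|$ along executions, are proportional to $\varepsilon$.

**Proof:** Let $[\,\cdot\,]$ round each coordinate to a nearest integer. Let $\phi$ be a Lipschitz $3$-periodic function with $\phi(a)=a$ for $|a|\le1.4$, applied coordinatewise. For $h,G>0$, set
$$\ell(q)=[Sq/h]\bmod3,\qquad u=v-Gh\,\phi\big(Sx_1/h-\ell(x_2)\big).$$
Take $\eta=\bar w=h\min\{1,1/(10\|S\|)\}$. Then
$$\big|h[Sx_2/h]-S\hat x_2\big|_\infty\le0.6h.$$
Consequently, as long as $|z|_\infty\le0.8h$,
$$k=u-v=-G\big(Sx_1-h[Sx_2/h]\big).\tag{6}$$
If also $|z_i|\ge0.7h$, then (4) gives
$$\operatorname{sign}(z_i)\dot z_i\le-0.1Gh+C(2+\sqrt m)h.$$
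This is negative for $G>10C(2+\sqrt m)$. Hence $|z|_\infty\le0.7h$ and (6) hold at all times. By (4) and (6), both $\|x_1-x_2\|$ and $\|k\|$ are at most a constant times $h$. We therefore take $h$ proportional to $\varepsilon$.

For two executions as in Definition 3.2, let $d$ be the difference of the concrete states. By (3) and (6), eventually
$$d^TP\dot d\le-\alpha d^TPd-(Sd)^TB^TPB\,Ld-G\,(Sd)^TB^TPB\,(Sd).$$
For large $G$, the right-hand side is at most $-\frac\alpha2d^TPd$. Thus $d\to0$. $\square$

**Remark 3.2.** Let $f=Ax$ with $(A,B)$ stabilizable and $A$ not Hurwitz. Let $m'$ be the largest geometric multiplicity of an eigenvalue with nonnegative real part. By the Hautus test, $(A,BT)$ is stabilizable for a generic $T\in\mathbb R^{m\times m'}$. The proofs in this section apply to $u=v+Tk$, with $S$ formed from $BT$. Hence $m$ may be replaced by $m'$, and three labels suffice if $m'=1$.

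### 3.2 Construction of an interface with polynomially many labels

In the next construction, a label reports only one scalar measurement of the abstract state. This causes two difficulties. The abstract trajectory may avoid the places where the current error would be detected. It may also rest indefinitely, while the disturbance pushes the concrete state in unmeasured directions. The following two lemmas deal with these difficulties in turn.

Assume that $m\ge3$ and put $\rho=1/(12m^{3/2})$. Choose unit vectors $d_0,\dots,d_{J-1}$ in $\mathbb R^m$ such that every unit vector is within $\rho$ of one of them. The usual volume estimate allows $J\le(3/\rho)^m$. We say that a unit vector $\xi$ *detects* $d_i$ if $|\xi^Td_i|\ge2\rho$.

**Lemma 3.1.** There are $K=m\lceil m\log_2(3/\rho)\rceil$ unit vectors $\xi_1,\dots,\xi_K$ such that any $m$ of the vectors $d_i$, not necessarily distinct, are detected by a common $\xi_j$.

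**Proof:** Write $K=mk$, and choose the $\xi_j$ independently and uniformly on the sphere. The density of $\xi_j^Td_i$ is at most $\sqrt m/2$. So $\xi_j$ fails to detect $d_i$ with probability at most $2\rho\sqrt m=1/(6m)$. For a given $d_i$, the probability of at least $k$ failures is at most
$$\binom{mk}{k}(6m)^{-k}<2^{-k}\le1/J.$$
Hence there is a choice with fewer than $k$ failures for every $d_i$. Any $m$ of the $d_i$ then exclude fewer than $K$ indices $j$. $\square$

**Lemma 3.2.** For each $\delta\in(0,1)$ there are a smooth periodic field $\pi:\mathbb R^m\to\mathbb R^m$ and a constant $c_0>0$ with the following property. For all $y'\in\mathbb R^m$ and $r\in[1/2,2]$, there is a convex polytope $\mathcal P$ such that
$$\mathbb B(y',r)\subseteq\mathcal P\subseteq\mathbb B(y',r+\delta),$$
and $\theta^T\pi\le-c_0$ on each facet of $\mathcal P$, where $\theta$ is the outer unit normal of that facet.

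**Proof:** Choose a finite set $\Theta\subset\mathbb Z^m$ of vectors of length at least $4/\delta$. Take their directions so dense that every $y$ satisfies $p^Ty/\|p\|\ge\|y\|/(1+\delta/4)$ for some $p\in\Theta$. Choose real numbers $b_p$ which, together with $1$, are linearly independent over $\mathbb Q$. Define
$$H_p=\{s:p^Ts\in b_p+\mathbb Z\}.$$

For any $s$, the vectors $p$ with $s\in H_p$ are linearly independent. Otherwise, there would be a nontrivial integer relation $\sum n_pp=0$, which would give $\sum n_pb_p\in\mathbb Z$. Hence some vector has negative inner product with all these $p$. Since the sets $H_p$ are closed, the same vector works in a neighbourhood of $s$. A partition of unity on the compact torus $\mathbb R^m/\mathbb Z^m$ now gives $\pi$ and $c_0$ with
$$p^T\pi/\|p\|\le-c_0\quad\text{on }H_p,\qquad p\in\Theta.$$

For each $p$, take the smallest half-space $\{s:p^Ts\le a\}$ with $a\in b_p+\mathbb Z$ that contains $\mathbb B(y',r)$. Let $\mathcal P$ be the intersection of these half-spaces. Its points are within $(r+\delta/4)(1+\delta/4)\le r+\delta$ of $y'$. $\square$

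We can now define the labels. Set
$$\lambda=\frac\rho9,\qquad\delta=\frac{\lambda^2}5,\qquad\tau=\frac{\delta}{(J+1)\sqrt m},\qquad M=\lceil10/\lambda\rceil.$$
Given $y\in\mathbb R^m$, let $n_i=\lfloor y_i/\tau\rfloor\bmod J$ for $i=1,\dots,m$. Let $j$ be the first index such that $\xi_j$ detects all of $d_{n_1},\dots,d_{n_m}$. The label of $y$ is
$$c(y)=\big(j,\ \lfloor\xi_j^Ty/\lambda\rfloor\bmod M\big).\tag{7}$$
There are $KM=O(m^{7/2}\ln m)$ possible labels.

Let $\psi:\mathbb R\to[-4,4]$ be Lipschitz and $M\lambda$-periodic, with
$$\psi(a)=\operatorname{sign}(a)\max\{|a|-4\lambda,0\}\quad\text{for }|a|\le4.$$
Take $\pi$ and $c_0$ from Lemma 3.2, multiplied by a common factor so that $\|\pi\|\le\lambda^2$ everywhere. To the label $(j,l)$ we attach the field
$$F_{(j,l)}(s)=-\psi(\xi_j^Ts-l\lambda)\,\xi_j+\pi(s).\tag{8}$$
Finally, fix $\gamma$ with $0<\gamma<\min\{c_0,\lambda^2\tau\}$. All these objects depend only on $m$.

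**Lemma 3.3.** On a time interval starting at $0$, let $y$ be $\gamma$-Lipschitz and let $\tilde y$ be measurable with $\|\tilde y-y\|\le\gamma$. Suppose that
$$\dot s=F_{c(\tilde y)}(s)+g,\qquad\|g\|\le\gamma,\qquad\|s(0)-y(0)\|\le1.$$
Then $\|s-y\|\le2$ on the whole interval.

**Proof:** Divide time into phases. A phase ends when $y$ first reaches distance $\delta$ from its position at the start of that phase. Every completed phase lasts at least $\delta/\gamma$. It therefore suffices to prove the following: if $\|s-y\|\le1$ at the start of a phase, then $\|s-y\|\le2$ during the phase, and $\|s-y\|\le1$ at its end, if it ends.

Let $y_0$ and $s_0$ be the values at the start of the phase. Throughout the phase, $\|\tilde y-y_0\|\le2\delta\le\lambda$.

*Step 1: the sign of the correction.* Let $(j,l)$ be a label that occurs in the phase, and let $s$ be any point with $\|s-y_0\|\le3$. Modulo $M\lambda$, the argument of $\psi$ in (8) differs from $\xi_j^T(s-y_0)$ by at most $2\lambda$. Writing $\psi$ for the value in (8), we obtain
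$$\psi\ne0\ \Longrightarrow\ \operatorname{sign}(\psi)\,\xi_j^T(s-y_0)\ge2\lambda,\tag{9}$$
$$|\xi_j^T(s-y_0)|\ge7\lambda\ \Longrightarrow\ \psi\,\xi_j^T(s-y_0)\ge7\lambda^2.\tag{10}$$

*Step 2: confinement, however long the phase lasts.* Let $\|y'-y_0\|\le\lambda$ and $r\in[1/2,2]$, and take $\mathcal P$ from Lemma 3.2. Let $s$ be a point on a facet with outer unit normal $\theta$. Then $\|s-y_0\|\le3$ and $\theta^T(s-y')\ge r$, so
$$\|s-y'-r\theta\|^2\le(r+\delta)^2-r^2\le5\delta=\lambda^2.$$
Thus $\|s-y_0-r\theta\|\le2\lambda$, and (9) gives $\psi\,\xi_j^T\theta\ge0$. For every label $a$ of the phase, it follows that
$$\theta^T(F_a(s)+g)\le-c_0+\gamma<0.$$
There are finitely many labels and the fields are continuous, so the strict inequality persists near the facet. Hence $\mathcal P$ is forward invariant during the phase. For any two times $t_1\le t_2$ of the phase with $\|s(t_1)-y'\|\le2$, we conclude that
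$$\|s(t_2)-y'\|\le\max\{\|s(t_1)-y'\|,\tfrac12\}+\delta.\tag{11}$$

Taking $y'=y_0$ gives $\|s-y_0\|\le1+\delta$, and hence $\|s-y\|\le2$, throughout the phase. Moreover, if $\|s-y_0\|\le1-2\delta$ at some time of the phase, then (11) gives $\|s-y\|\le1$ at its end. It remains to exclude a completed phase throughout which
$$\|s-y_0\|>1-2\delta.\tag{12}$$

*Step 3: under (12), the error is almost constant.* Let $\|y'-y_0\|=\lambda$. Then $\|s_0-y'\|\in[1/2,2]$, and (11) gives $\|s-y'\|^2\le\|s_0-y'\|^2+5\delta$. Expanding the squares and using (12),
$$2(y'-y_0)^T(s_0-s)\le\|s_0-y_0\|^2-\|s-y_0\|^2+5\delta\le9\delta.$$
The direction of $y'-y_0$ is arbitrary, so $\|s-s_0\|\le9\delta/(2\lambda)\le\lambda$. Choose $d_{i_*}$ within $\rho$ of $(s_0-y_0)/\|s_0-y_0\|$. Then $\|s-y_0-d_{i_*}\|\le\rho+2\lambda$ throughout the phase. Every $\xi_j$ that detects $d_{i_*}$ therefore satisfies
$$|\xi_j^T(s-y_0)|\ge\rho-2\lambda=7\lambda.\tag{13}$$

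*Step 4: this error is detected.* During a completed phase, some coordinate $y_i$ changes by at least $\delta/\sqrt m=(J+1)\tau$. It thus crosses an entire interval $[k\tau,(k+1)\tau]$ with $k\equiv i_*\pmod J$. It stays in the middle third of this interval during a time interval of length at least $\tau/(3\gamma)$. During that time $\lfloor\tilde y_i/\tau\rfloor=k$, because $\gamma<\tau/3$.

By (7), every label shown during that time uses a vector $\xi_j$ that detects $d_{i_*}$, whatever the other coordinates do. From (10) and (13),
$$\tfrac12\tfrac d{dt}\|s-y_0\|^2\le-7\lambda^2+2(\lambda^2+\gamma)\le-3\lambda^2.$$
Hence $\frac12\|s-y_0\|^2$ decreases by at least $\lambda^2\tau/\gamma>1$. This is impossible, since it stays in $[0,1]$. $\square$

**Theorem 3.2.** Suppose that Assumptions 2.1 and 2.2 hold, and let $\nu>0$ bound $\|S\dot{\hat x}_2\|$ along abstract trajectories in $X$. For every sufficiently small $\varepsilon>0$ there is an interface with precision $\varepsilon$ and at most
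$$C_0\,m^{7/2}\ln(2m)$$
labels, where $C_0$ is an absolute constant. The parameters $\eta$ and $\bar w$ are proportional to $\varepsilon$. Along executions, $\|u-v\|\le g_m\nu$, where $g_m$ depends only on $m$.

**Proof:** For $m\le2$, use Theorem 3.1. For $m\ge3$, let $G=2\nu/\gamma$ and $h>0$, and define
$$\ell(q)=c(Sq/h),\qquad u=v+G\,F_{\ell(x_2)}(Sx_1/h).$$
Take $\eta=\bar w=h\min\{1,\gamma/\|S\|\}$. Put
$$s=Sx_1/h,\qquad y=S\hat x_2/h,\qquad\tilde y=Sx_2/h,$$
and use $Gt/h$ as the time variable. Then $y$ is $\gamma$-Lipschitz, $\|\tilde y-y\|\le\gamma$ and $\|s(0)-y(0)\|\le1$. Moreover, $s$ solves the equation of Lemma 3.3 with
$$g=(S\dot{\hat x}_2+\dot z-k)/G,$$
where $k=u-v$ and the dots refer to the original time.

Suppose that $5Ch\le\nu$. As long as $\|z\|\le3h$, inequality (4) gives $\|g\|\le\gamma$, and Lemma 3.3 gives $\|z\|\le2h$. Hence $\|z\|$ never reaches $3h$, and $\|z\|\le2h$ at all times. By (4),
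$$\|x_1-x_2\|\le(4C+1)h.$$
Take $h=\varepsilon/(4C+1)$. Finally, $\|u-v\|\le5G=10\nu/\gamma$. $\square$

**Remark 3.3.** The labelling (7) uses the shifted-grid device of dimension theory (Ostrand, 1965). There are $J$ families of walls, a long path crosses a wall of every family, and a point lies in at most $m$ families. Choosing one measurement that serves $m$ requests resembles the colour reduction of Linial (1992). The first term of (8) is a relaxed projection onto a slab, and (11) is an approximate form of the Fejér monotonicity used by Motzkin and Schoenberg (1954). The field $\pi$ makes this monotonicity survive a disturbance of unlimited duration.

**Remark 3.4.** Theorem 3.2 reduces the alphabet read by the interface. It does not reduce the number of lattice points used for planning. In this construction, $g_m$ and the ratio $h/\eta$ are very large: for the integrator, both grow at least exponentially with $m$.

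## 4 Integrator systems

In this section, we prove lower bounds for
$$\dot x_1=u+w,\qquad\dot{\hat x}_2=v,\qquad X=\mathbb R^m,\qquad U'=\mathbb B(0,1).\tag{14}$$
This system satisfies Assumptions 2.1 and 2.2. No bound is imposed on $u$. We use two classical facts.

**(L)** Suppose that finitely many closed sets cover an $m$-dimensional cube and none meets two opposite faces. Then $m+1$ of them have a common point (Lebesgue's theorem; see Hurewicz and Wallman, 1941).

**(M)** Let $\Phi$ be a Morse function on a manifold, with regular values $a<b$. Suppose that $\Phi^{-1}([a,b])$ is compact and contains no critical point of index $m$. Then $H_m(\{\Phi\le b\},\{\Phi\le a\})=0$ (Milnor, 1963).

Fix an interface for (14) with precision $\varepsilon$ at disturbance level $\bar w>0$, and write $k_a(x)=u_v(0,x,a)$. The next lemma says that the disturbance can hide a slow abstract input.

**Lemma 4.1.** For every bounded set $Y\subset\mathbb R^m$ there is $\nu_Y\in(0,1]$ with the following property. Let $\hat x_2$ start at a lattice point, stay in $Y$ and have speed at most $\nu_Y$. Then every solution of
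$$\dot x_1=k_{\ell(x_2)}(x_1)+w',\qquad x_1(0)=x_2(0),\qquad\|w'\|\le\bar w/2\tag{15}$$
is an execution. Its disturbance is zero whenever $v=0$ and $w'=0$.

**Proof:** Let $Y'$ be the closed $(\varepsilon+\eta+1)$-neighbourhood of $Y$. Choose $\nu_Y$ so that $\|u_v(v,x,a)-k_a(x)\|\le\bar w/2$ for $\|v\|\le\nu_Y$, $x\in Y'$ and all labels $a$. While $x_1\in Y'$, the solution is an execution with
$$w=w'+k_{\ell(x_2)}(x_1)-u_v(v,x_1,\ell(x_2)).$$
The precision bound then prevents it from reaching the boundary of $Y'$. $\square$

**Theorem 4.1.** Every interface for (14) with finite precision at a positive disturbance level has at least $m+2$ labels.

**Proof:** Take two walks with the same starting point and the same sequence of labels. Traverse both along straight segments, spending the same long time on each step. On a segment from $q$ to an adjacent point $q'$, the quantizer returns $q$ on the first half and $q'$ on the second. The two label signals thus agree almost everywhere. By Lemma 4.1 with $w'=0$, one concrete trajectory follows both walks. Their endpoints are therefore within $2\varepsilon$ of each other.

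Split the lattice into components, each a maximal set of equally labelled points connected by adjacency. Comparing a walk in a component with a constant walk shows that every component has diameter at most $2\varepsilon$. Apply (L) to a large cube, covered by the unions of the cells of the components. We obtain mutually adjacent points $q_0,\dots,q_m$ in distinct components. Their labels are distinct.

If there were no other label, every walk from $q_0$ would have the same labels as some walk from $q_0$ within $\{q_0,\dots,q_m\}$. This is impossible, because a walk from $q_0$ can end arbitrarily far away. $\square$

For hysteresis-free interfaces, we need to count the neighbours of a set in a cover, and not just the sets through a point.

**Lemma 4.2.** Consider a locally finite cover of $\mathbb R^m$ by closed sets of uniformly bounded diameter. If each member meets at most $D\ge1$ others, then $m\le16\ln D+136$.

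**Proof:** We construct a function that must have a critical point with $m$ nonpositive Hessian eigenvalues. We then bound the number of such eigenvalues in terms of $D$.

Rescale so that all diameters are at most $1$. Put
$$b=\tfrac12\ln D+1,\qquad\vartheta=(b+3)/R^2,$$
where $R>3$ is so large that $\vartheta(R-3)^2\ge b+2$ and $4\vartheta(2b+7)\le1$. Let $\mathbb B=\mathbb B(0,R)$. Let $C_i$, $i\in V$, be the finitely many members that meet $\mathbb B$, and choose $p_i\in C_i\cap\mathbb B$. Their intersection graph $(V,E)$ is connected and has degree at most $D$. On its edges, $\|p_i-p_j\|\le2$.

*Step 1: the function.* Let $\mu$ be a positive probability vector on $V$, and let $\omega\in\mathbb R_{>0}^E$. Write $|\omega|=\sum_E\omega_{ij}$ and $\bar p=\sum_i\mu_ip_i$. Define symmetric matrices by
$$g^TL_\omega g=\sum_{ij\in E}\omega_{ij}(g_i-g_j)^2,\qquad W_\mu=\operatorname{diag}(\mu)-\mu\mu^T.$$
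Note that $g^TW_\mu g=\sum_{i<j}\mu_i\mu_j(g_i-g_j)^2$. Both matrices annihilate $\mathbf1$. Determinants, inverses and positive definiteness below refer to $\mathbf1^\perp$.

Let $\mathcal M$ be the open manifold of pairs $(\mu,\omega)$ with $H:=L_\omega-W_\mu\succ0$. For a small $\beta\in(0,1/5)$, define on $\mathcal M$
$$\Psi=\sum_{ij\in E}\omega_{ij}\Big(\ln\frac{D\omega_{ij}}{\sqrt{\mu_i\mu_j}}-1\Big),\qquad\mathcal B=\ln\det H+\sum_i\ln\mu_i+\sum_{ij\in E}\ln\omega_{ij},$$
$$\Phi=\Psi-\beta\mathcal B-\vartheta\|\bar p\|^2.$$

For $x,y>0$ and real $a$, we have $x(\ln(x/y)-1)\ge ax-y\exp(a)$. Also, $\sum_E\sqrt{\mu_i\mu_j}\le D/2$ and $\ln\det H\le\operatorname{tr}H\le2|\omega|$. Therefore
$$\Psi\ge a|\omega|-\tfrac12\exp(a)\quad\text{for all }a,\qquad\mathcal B\le3|\omega|.\tag{16}$$
With $a=3\beta$, this shows that $\Phi\ge-1$ wherever $\bar p=0$.

With $a=1$, it shows that $|\omega|$ is bounded on each sublevel set of $\Phi$. On such a set, $\mathcal B$ is bounded below. The numbers $\mu_i$, $\omega_{ij}$ and the eigenvalues of $H$ are bounded above, and hence they are also bounded away from zero. Thus the sublevel sets of $\Phi$ are compact.

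*Step 2: existence of a critical point.* Enlarge the $C_i$ to open sets of diameter at most $2$ with the same intersection graph. Let $y\mapsto\mu^y$ be a subordinate partition of unity on $\mathbb B$. For a small $\zeta>0$, define $\iota(y)=(\mu,\omega)$ by
$$\mu=(1-\zeta)\mu^y+\zeta\mathbf1/|V|,\qquad\omega_{ij}=\mu_i\mu_j+c_1\zeta.$$
If $i\ne j$ are not joined by an edge, then $\mu_i\mu_j\le\zeta$. Since the graph is connected, a large $c_1$ depending only on the graph ensures $H\succ0$.

As $\zeta\to0$, we have $|\omega|\le\frac12+o(1)$. Since $\mu_i\ge\zeta/|V|$, we also have
$$\omega_{ij}\ln\frac{\omega_{ij}}{\sqrt{\mu_i\mu_j}}=\tfrac12\mu_i\mu_j\ln(\mu_i\mu_j)+o(1)\le o(1),$$
uniformly in $y$. Choose first $\zeta$ and then $\beta$ small enough that, at every point $\iota(y)$,
$$\Psi-\beta\mathcal B\le b,\qquad\|\bar p-y\|\le3.$$
Then $\Phi\circ\iota\le b$ on $\mathbb B$, and $\Phi\circ\iota\le-2$ on $\partial\mathbb B$. The map
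$$\bar p\circ\iota:(\mathbb B,\partial\mathbb B)\to(\mathbb R^m,\mathbb R^m\setminus\{0\})$$
is homotopic to the inclusion, so it is nonzero on $H_m$.

Suppose that every critical point in the compact set $\{\Phi\le b+1\}$ has fewer than $m$ nonpositive Hessian eigenvalues. This property persists after adding a small generic linear function, which makes $\Phi$ a Morse function. Apply (M) to the perturbed function on the manifold $\{\Phi<b+1\}$, with regular values near $-3/2$ and $b+1/2$. The map $\bar p\circ\iota$ factors through the corresponding pair of sublevel sets, whose $m$-th homology vanishes. This is a contradiction. Hence some critical point with $\Phi\le b+1$ has at least $m$ nonpositive Hessian eigenvalues.

*Step 3: a trace bound at this point.* By (16),
$$\Psi-3\beta|\omega|\le2b+4,\qquad|\omega|\le\Psi+2.$$
If $\beta$ was chosen small enough in terms of $b$, it follows that $\Psi\le2b+5$ and $|\omega|\le2b+7$. The derivative of $t\mapsto\Phi(\mu,t\omega)$ vanishes at $t=1$, so
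$$\beta\operatorname{tr}(H^{-1}L_\omega)=\Psi+|\omega|-\beta|E|\le4b+12.$$
Define a positive semidefinite form $\Gamma$ on $\mathbf1^\perp$ by
$$x^T\Gamma x=\beta x^TH^{-1}x+\vartheta\Big\|\sum_ix_ip_i\Big\|^2.$$
Since $W_\mu\preceq L_\omega$,
$$\operatorname{tr}(\Gamma W_\mu)\le\operatorname{tr}(\Gamma L_\omega)\le4b+12+4\vartheta|\omega|\le4b+13.\tag{17}$$

*Step 4: the Hessian.* Take a nonzero tangent direction $(\dot\mu,\dot\omega)$, so that $\dot\mu\perp\mathbf1$. Put $g_i=\dot\mu_i/\mu_i$ and $r_{ij}=\dot\omega_{ij}/\omega_{ij}$. Then $W_\mu g=\dot\mu$, and
$$\Psi''=\sum_{ij\in E}\frac{\omega_{ij}}2\big((r_{ij}-g_i)^2+(r_{ij}-g_j)^2\big)\ge\tfrac14g^TL_\omega g\ge\tfrac14g^TW_\mu g=\tfrac14\dot\mu^TW_\mu^{-1}\dot\mu.$$
Since $H''=2\dot\mu\dot\mu^T$, we have $(-\ln\det H)''\ge-2\dot\mu^TH^{-1}\dot\mu$. The remaining terms of $-\mathcal B$ have a strictly positive total second derivative. Therefore
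$$\Phi''>\tfrac14\dot\mu^TW_\mu^{-1}\dot\mu-2\dot\mu^T\Gamma\dot\mu.$$
By (17), at most $8(4b+13)$ eigenvalues of $W_\mu^{1/2}\Gamma W_\mu^{1/2}$ exceed $1/8$. The Hessian is thus positive definite on a subspace of codimension at most $8(4b+13)$. Step 2 now gives
$$m\le8(4b+13)=16\ln D+136.\qquad\square$$

**Remark 4.1.** The closest published bounds that we know concern vertex numbers of triangulated tori and of essential complexes. Without an assumption on the systole, they are quadratic in the dimension (Arnoux and Marin, 1991; Avvakumov et al., 2021), which would not suffice here. Bounding homology through Morse indices is the method of Andreotti and Frankel (see Milnor, 1963). The constraint $L_\omega\succeq W_\mu$ is a Poincaré inequality, as in the fastest mixing problem of Sun et al. (2006).

**Theorem 4.2.** Every hysteresis-free interface for (14) with finite precision at a positive disturbance level has at least $\exp(m/16-9)$ labels.

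**Proof:** Let $N$ be the number of labels. For a lattice point $q$, let $p_q$ solve $\dot p=k_{\ell(q)}(p)$ with $p_q(0)=q$. This is the undisturbed execution with the abstract state resting at $q$, so $\|p_q(t)-q\|\le\varepsilon$.

Write $q\approx q'$ if $\ell(q)=\ell(q')$ and $p_q(t)-p_{q'}(t)\to0$. This is an equivalence relation, and its classes have diameter at most $2\varepsilon$.

Suppose that $q\approx q'$, that $r$ is adjacent to $q$, that $r'$ is adjacent to $q'$, and that $\ell(r)=\ell(r')$. We claim that $r\approx r'$.

To see this, construct two executions by Lemma 4.1. Their abstract states rest at $q$ and $q'$, respectively, until time $T+1$. During this time the second concrete state is $p_{q'}$. The first is $p_q$ until time $T$, and then
$$p_q(t)+(t-T)\big(p_{q'}(t)-p_q(t)\big),\qquad T\le t\le T+1.$$
For large $T$, this curve solves (15) with $\|w'\|\le\bar w/2$. Indeed, $p_{q'}-p_q\to0$ and $k_{\ell(q)}$ is Lipschitz on bounded sets.

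At time $T+1$, the two concrete states coincide. From then on, set $w'=0$. Move the abstract states slowly along straight segments to $r$ and $r'$, taking the same time, and let them rest there. The label signals agree almost everywhere, so the concrete states remain equal. By Definition 3.2, their common trajectory is asymptotic both to $p_r$ and to $p_{r'}$. This proves the claim.

Now replace each class by the union of its cells. This gives a locally finite closed cover of $\mathbb R^m$ with uniformly bounded diameters. By the claim, the members that meet a given member have distinct labels. Lemma 4.2 therefore applies with $D=N$. $\square$

Let $N(m)$ be the least number such that every system with $m$ inputs satisfying Assumptions 2.1 and 2.2 has, for each $\varepsilon>0$, an interface with $N(m)$ labels and precision $\varepsilon$. Here $\eta>0$ and $\bar w>0$ may be chosen freely, and $u$ is unconstrained. Let $N_0(m)$ be the corresponding number for hysteresis-free interfaces. The four theorems give the following.

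**Corollary 4.1.** For all $m\ge1$,
$$m+2\le N(m)\le C_0\,m^{7/2}\ln(2m),\qquad\exp(m/16-9)\le N_0(m)\le3^m.$$
Moreover, $N(1)=N_0(1)=3$.

## 5 Example

Consider the mobile robot in Example 2 of Yu and Dimarogonas (2021). Its data are
$$f=Ax,\qquad A=\begin{bmatrix}0.2&0.3\\0.5&-0.5\end{bmatrix},\qquad B=I_2,$$
with $U=[-5,5]^2$, $U'=[-3.5,3.5]^2$, $|w|_\infty\le0.05$, $\eta=0.15$ and desired precision $1$. The lattice spacing is $h=0.15\sqrt2$, so $h/2<0.107$ and $1.4h>0.296$.

Label the columns of the lattice cyclically with three symbols. With $\phi$ as in Theorem 3.1, set
$$\ell(q)=(q_1/h)\bmod3,\qquad u=v-\big(4h\,\phi(x_{1,1}/h-\ell(x_2)),\ 0\big).$$
For $|e_1|\le0.17$, we have $|x_{1,1}-x_{2,1}|<1.4h$. The first component of the correction then equals $-4(x_{1,1}-x_{2,1})$.

The box $|e_1|\le0.16$, $|e_2|\le0.27$ contains all initial errors. On its two pairs of faces, the outward velocity is at most
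$$0.2(0.16)+0.3(0.27)+0.05-4(0.16-0.107)<0$$
and
$$0.5(0.16)-0.5(0.27)+0.05<0,$$
respectively. Hence the box is invariant. It follows that $\|x_1-x_2\|<0.47$ and $|u-v|_\infty<1.07$, so $u\in U$. Three labels thus achieve the desired precision with the original lattice, input sets and disturbance set.

## 6 Conclusion

For the systems considered, the alphabet of a control interface need not grow with the precision or with the state dimension. With a large input margin and a small disturbance, it can be polynomial in the number of inputs. For integrators of large dimension, this is possible only if the concrete state retains a lasting record of the past.

Two questions remain open. The first is the exact growth of $N(m)$, which lies between $m$ and $m^{7/2}\ln m$ up to constant factors. The second is whether a polynomial alphabet is compatible with an input margin that vanishes with the precision, as it does in Theorem 3.1.

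## References

Arnoux, P., & Marin, A. (1991). The Kühnel triangulation of the complex projective plane from the view point of complex crystallography, II. *Memoirs of the Faculty of Science, Kyushu University, Series A*, 45(2), 167–244.

Avvakumov, S., Balitskiy, A., Hubard, A., & Karasev, R. (2021). Systolic inequalities for the number of vertices. arXiv:2106.10429.

Calbert, J., Mattenet, S., Girard, A., & Jungers, R. M. (2024). Memoryless concretization relation. arXiv:2403.09556.

Delimpaltadakis, G., & Gleizer, G. (2025). An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977.

Girard, A., & Pappas, G. J. (2009). Hierarchical control system design using approximate simulation. *Automatica*, 45(2), 566–571.

Han, F., Suri, S., & Yan, X. (2015). Observability of lattice graphs. arXiv:1505.02224.

Hurewicz, W., & Wallman, H. (1941). *Dimension Theory*. Princeton University Press.

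Jungers, R. M., & Blondel, V. D. (2011). Observable graphs. *Discrete Applied Mathematics*, 159(10), 981–989.

Kofman, E., & Braslavsky, J. H. (2006). Level crossing sampling in feedback stabilization under data-rate constraints. In *45th IEEE Conference on Decision and Control*.

Kostina, V., Peres, Y., Ranade, G., & Sellke, M. (2018). Exact minimum number of bits to stabilize a linear system. arXiv:1807.07686.

Linial, N. (1992). Locality in distributed graph algorithms. *SIAM Journal on Computing*, 21(1), 193–201.

Milnor, J. (1963). *Morse Theory*. Princeton University Press.

Motzkin, T. S., & Schoenberg, I. J. (1954). The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 393–404.

Ostrand, P. A. (1965). Dimension of metric spaces and Hilbert's problem 13. *Bulletin of the American Mathematical Society*, 71, 619–622.

Sun, J., Boyd, S., Xiao, L., & Diaconis, P. (2006). The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review*, 48(4), 681–699.

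Tabuada, P. (2009). *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer.

Tatikonda, S., & Mitter, S. (2004). Control under communication constraints. *IEEE Transactions on Automatic Control*, 49(7), 1056–1068.

Yu, P., & Dimarogonas, D. V. (2021). Robust approximate symbolic models for a class of continuous-time uncertain nonlinear systems via a control interface. arXiv:2103.09024.

Zamir, R., Shamai, S., & Erez, U. (2002). Nested linear/lattice codes for structured multiterminal binning. *IEEE Transactions on Information Theory*, 48(6), 1250–1276.
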